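\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}

\title{Two extra voters determine the error floor of a correlated committee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared errors keep a large committee from becoming perfectly reliable. In a
one-factor Gaussian screening model, Li and Hai show that threshold voting
converges to the Vasicek limit, that majority error has a positive limit, and
that the least loss over all voting rules decreases to a positive overlap
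integral. Their proofs use quantile consistency, Slutsky's theorem, a
conditional strong law, martingale convergence, and dominated convergence.
This note proves the same three statements at full strength with no limit
theorem. Ranking two extra voters among the committee gives two exact
fractions, and one inequality turns them into the Vasicek limit. The limit for
unrestricted rules follows because two thresholds suffice to attain it. One
more Taylor term gives the rate $O(1/n)$.
\end{abstract}

\noindent\textbf{Keywords:} correlated errors; jury theorems; Vasicek limit;
Bayes risk; elementary proofs

\section*{Significance}
The error floor tells the designer of a panel how much loss will remain however
many judges are added. The proof given here reduces the floor to the fact that
all orderings of a random sample are equally likely. It works with finite
committees throughout and supplies an explicit rule whose loss approaches the
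floor.

\bigskip
\noindent
A committee of independent, competent voters becomes almost certain to decide
correctly as it grows. A common influence on the votes removes this guarantee.
Li and Hai \cite{lihai} quantify the remaining error for committees of
artificial intelligence agents whose correlation can differ between good and
bad cases. Their main theoretical result (Result~2 of \cite{lihai}) has three
parts: a limit for threshold rules (their Theorem~S7), the resulting majority
floor (Corollary~S8), and a Bayes floor for arbitrary rules (Proposition~S10).

The threshold limit originates in credit risk \cite{vasicek}. Its usual proof
fixes the common factor, applies a law of large numbers to the votes, and
passes the limit through the average over the factor. Recent work on
language-model panels follows this route \cite{turkmen,liu}. Li and Hai use
convergence of sample quantiles. For arbitrary rules they give a separate
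argument about posteriors along an infinite sequence of votes.

This note averages over the common factor first. What remains is the mean of a
smooth function of one random variable, and two moments of that variable
control it. The Bayes floor then follows from the threshold limit. The
individual ingredients are classical and are credited in Appendix,
\S\ref{sm:related}.

\section*{Results}
\subsection*{Error floors from two moments}

\noindent
\textbf{Setup.} In state $\theta\in\{G,B\}$ (good or bad), each of $n$ agents
approves with probability $p_\theta$, and their Gaussian scores have
correlation $\rho_\theta$. All four parameters lie in $(0,1)$. The subscript is
dropped when the state is fixed. On the probability scale, agent $i$ approves
when a private uniform draw $U_i$ is at most a shared random level $Q$, where
\[
H(t):=\Pr(Q\ge t)
=\Phi\!\left(\frac{\Phi^{-1}(p)-\sqrt{1-\rho}\,\Phi^{-1}(t)}{\sqrt\rho}\right)
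\]
(Appendix, \S\ref{sm:model}). Write $A_{n,k}$ for the probability of at least
$k$ approvals. The loss of a rule is its miss rate in state $G$ plus $\kappa>0$
times its acceptance rate in state $B$.

\medskip
\noindent
\textbf{Result 1. One inequality gives the Vasicek limit.}
Fix $\tau\in(0,1)$, and let $L$ bound the absolute slopes of the chords of $H$
that end at $\tau$. For all $1\le k\le n$,
\begin{equation}
\label{eq:main}
\bigl(A_{n,k}-H(\tau)\bigr)^2\;\le\;
L^2\left[\frac{k(k+1)}{(n+1)(n+2)}-2\tau\,\frac{k}{n+1}+\tau^2\right]
\end{equation}
(Appendix, Theorem~\ref{thm:limit}). The fractions are the probabilities that
two extra draws, or one, fall below the $k$-th smallest $U_i$. When
$k/n\to\tau$, the bracket tends to $\tau^2-2\tau^2+\tau^2=0$. Taking
$\tau=\frac12$ shows that a majority of agents with accuracy $p$ errs with
limiting probability $\Phi(-\Phi^{-1}(p)/\sqrt\rho)>0$ (Appendix,
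Corollary~\ref{cor:majority}).

\medskip
\noindent
\textbf{Result 2. Two thresholds reach the Bayes floor.}
Let $g_\theta$ be the density of $Q$ in state $\theta$. The least loss over all
rules based on $n$ votes is nonincreasing in $n$ and tends to
\[
\int_0^1\min\{g_G(t),\kappa g_B(t)\}\,dt>0
\]
(Appendix, Proposition~\ref{prop:bayes}). The integral is the loss of an ideal
observer who sees $Q$, and no voting rule does better. That observer only needs
to know whether $Q$ lies in a certain interval. By Result~1 at the two
endpoints, asking the same question of the vote share has the same limiting
loss.

\medskip
\noindent
\textbf{Result 3. Both floors are approached at rate $1/n$.}
Replacing the chord bound by a second-order Taylor bound shows that majority
error and optimal loss are within $O(1/n)$ of their limits (Appendix,
Proposition~\ref{prop:rate}). This supplements \cite{lihai} and is not needed
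for Results~1 and~2.

\section*{Discussion}

The table lists what each argument needs beyond the model and routine algebra.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.16\textwidth}
>{\raggedright\arraybackslash}p{0.46\textwidth}
>{\raggedright\arraybackslash}p{0.30\textwidth}@{}}
\hline
Statement & Earlier proofs & This note\\
\hline
Threshold limit and majority floor
& A conditional law of large numbers and a passage of the limit through an
integral \cite{vasicek,turkmen,liu}; or quantile consistency and Slutsky's
theorem \cite{lihai}
& A count of ranks and a chord bound\\
Bayes floor
& Sufficiency, a conditional strong law, identification of the infinite-vote
posterior, martingale convergence, and dominated convergence \cite{lihai}
& A pointwise minimum and the threshold limit at two points\\
\hline
\end{tabular}
\end{center}

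The earlier proofs of the threshold limit are also short once their quoted
theorems are granted, so the saving there is in prerequisites. Those theorems
carry the substance: the threshold limit itself implies Bernoulli's law of
large numbers (Appendix, Remark~\ref{rem:lln}). The usual proof can be made
self-contained with a variance calculation and Chebyshev's inequality. It must
then still handle values of $Q$ near $\tau$, where the conditional limit jumps,
by splitting the integral or by bounded convergence. Averaging over $Q$ first
removes the jump. Inequality~\eqref{eq:main} needs no tail estimate,
exceptional set, or interchange of limits.

The saving is larger for the Bayes floor, where the infinite vote sequence and
its posteriors disappear from the argument. The Gaussian form is used only to
know that $H$ is smooth, that the densities are positive, and that their log
ratio is quadratic on the probit scale.

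\section*{Materials and Methods}
\subsection*{Theory}
Sections \ref{sm:model}--\ref{sm:floor} of the Appendix contain the complete
proof of the three statements of Li and Hai. No result of \cite{lihai} or of any
other reference is assumed. Section~\ref{sm:rate} contains the supplements.

\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\section*{Appendix: Supporting Information}

\section{Model and notation}
\label{sm:model}

\subsection{Votes and rules}
Fix a state with parameters $p,\rho\in(0,1)$, and put $c=\Phi^{-1}(p)$, where
$\Phi$ is the standard normal distribution function. Given independent standard
normal variables $W,\varepsilon_1,\dots,\varepsilon_n$, define
\[
V_i=\mathbf 1\{\sqrt\rho\,W+\sqrt{1-\rho}\,\varepsilon_i\le c\},\qquad
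S=\sum_{i=1}^nV_i,\qquad A_{n,k}=\Pr(S\ge k).
\]
A rule is a map $\psi:\{0,1\}^n\to\{0,1\}$ applied to the votes, with $1$
meaning acceptance. For $\kappa\in(0,\infty)$, its loss and the optimal loss are
\[
R(\psi)=\Pr(\psi=0\mid G)+\kappa\Pr(\psi=1\mid B),\qquad
R_n^*=\min_\psi R(\psi).
\]

\subsection{The probability scale}
Put $U_i=\Phi(\varepsilon_i)$ and
$Q=\Phi\bigl((c-\sqrt\rho\,W)/\sqrt{1-\rho}\bigr)$. The $U_i$ are uniform on
$(0,1)$, independent of one another and of $Q$, and
$V_i=\mathbf 1\{U_i\le Q\}$. For $t\in(0,1)$ and $u=\Phi^{-1}(t)$, solving
$Q\ge t$ for $W$ gives
\begin{equation}
\label{eq:H}
H(t)=\Pr(Q\ge t)=\Phi\!\left(\frac{c-\sqrt{1-\rho}\,u}{\sqrt\rho}\right).
\end{equation}
This function is smooth on $(0,1)$, and $Q$ has the positive density
\begin{equation}
\label{eq:g}
g(t)=-H'(t)=\sqrt{\frac{1-\rho}{\rho}}\,
\exp\!\left(\frac{u^2}{2}-\frac{(c-\sqrt{1-\rho}\,u)^2}{2\rho}\right).
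\end{equation}

\section{Exact moments of the pivotal draw}
\label{sm:moments}

\begin{lemma}[Two extra voters]
\label{lem:rank}
Let $1\le k\le n$, and let $T$ be the $k$-th smallest of $U_1,\dots,U_n$. Then
\[
\E T=\frac{k}{n+1},\qquad \E T^2=\frac{k(k+1)}{(n+1)(n+2)}.
\]
\end{lemma}

\begin{proof}
Take two more independent uniform draws $U',U''$, so that $\E T=\Pr(U'<T)$ and
$\E T^2=\Pr(U'<T,\,U''<T)$. Ties have probability zero, and all orderings of
the draws are equally likely. The first event says that $U'$ is among the $k$
smallest of $U_1,\dots,U_n,U'$, which has probability $k/(n+1)$. The second
says that $U'$ and $U''$ are both among the $k+1$ smallest of all $n+2$ draws,
which has probability $\binom{k+1}{2}/\binom{n+2}{2}$.
\end{proof}

\section{Large committees: the error floors}
\label{sm:floor}

\begin{theorem}[Threshold limit; Theorem S7 of \cite{lihai}]
\label{thm:limit}
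Let $p,\rho,\tau\in(0,1)$. If the integers $1\le k_n\le n$ satisfy
$k_n/n\to\tau$, then
\[
A_{n,k_n}\longrightarrow H(\tau)=
\Phi\!\left(\frac{\Phi^{-1}(p)-\sqrt{1-\rho}\,\Phi^{-1}(\tau)}{\sqrt\rho}\right).
\]
\end{theorem}

\begin{proof}
We have $S\ge k$ exactly when $Q\ge T$. Since $Q$ and $T$ are independent,
$A_{n,k}=\E H(T)$. The slope $(H(t)-H(\tau))/(t-\tau)$ is bounded near $\tau$
because $H'(\tau)$ exists, and elsewhere because $0\le H\le1$. Let $L$ bound
its absolute value. Using $(\E X)^2\le\E X^2$ and Lemma~\ref{lem:rank},
\[
\bigl(A_{n,k}-H(\tau)\bigr)^2\le L^2\,\E(T-\tau)^2
=L^2\left[\frac{k(k+1)}{(n+1)(n+2)}-2\tau\,\frac{k}{n+1}+\tau^2\right].
\]
For $k=k_n$, the bracket tends to $\tau^2-2\tau^2+\tau^2=0$.
\end{proof}

\begin{corollary}[Majority floor; Corollary S8 of \cite{lihai}]
\label{cor:majority}
With $k_n=\lceil(n+1)/2\rceil$, the error probabilities in states $G$ and $B$
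tend to the positive numbers $\Phi(-c_G/\sqrt{\rho_G})$ and
$\Phi(c_B/\sqrt{\rho_B})$. Let $p$ be one agent's accuracy in a state, namely
$p_G$ or $1-p_B$. If $p>\frac12$ and $c=\Phi^{-1}(p)$, the ratio of limiting
error to single-agent error is
\[
\mathcal F=\frac{\Phi(-c/\sqrt\rho)}{\Phi(-c)}\in(0,1).
\]
It increases strictly in $\rho$, with limits $0$ as $\rho\downarrow0$ and $1$
as $\rho\uparrow1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:limit} gives the limiting acceptance probability
$H_\theta(\frac12)=\Phi(c_\theta/\sqrt{\rho_\theta})$. The formulas follow,
using $\Phi^{-1}(1-p_B)=-c_B$ in state $B$. For $c>0$, the quantity
$-c/\sqrt\rho$ increases strictly from $-\infty$ to $-c$ as $\rho$ runs from
$0$ to $1$.
\end{proof}

\begin{proposition}[Bayes floor; Proposition S10 of \cite{lihai}]
\label{prop:bayes}
Let $p_G,p_B,\rho_G,\rho_B\in(0,1)$ and $\kappa\in(0,\infty)$. Then $R_n^*$ is
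nonincreasing in $n$ and
\[
R_n^*\longrightarrow R_\infty^*:=\int_0^1\min\{g_G(t),\kappa g_B(t)\}\,dt>0.
\]
\end{proposition}

\begin{proof}
A rule may ignore a vote, so $R_{n+1}^*\le R_n^*$. The integrand is positive,
so $R_\infty^*>0$.

\emph{Lower bound.} Given a rule $\psi$, let $a(t)\in[0,1]$ be the probability
that it accepts the votes $\mathbf 1\{U_i\le t\}$. This function is the same in
both states. Since $Q$ is independent of the $U_i$,
\begin{equation}
\label{eq:lower}
R(\psi)=\int_0^1\bigl[(1-a(t))\,g_G(t)+a(t)\,\kappa g_B(t)\bigr]\,dt
\;\ge\;R_\infty^*.
\end{equation}

\emph{Upper bound.} With $D=\{t\in(0,1):g_G(t)\ge\kappa g_B(t)\}$,
\begin{equation}
\label{eq:oracle}
R_\infty^*=\Pr(Q\notin D\mid G)+\kappa\Pr(Q\in D\mid B).
\end{equation}
By \eqref{eq:g}, $\log(g_G/g_B)$ is a polynomial of degree at most two in
$\Phi^{-1}(t)$. Hence $D$ or its complement is an interval $I$, with endpoints
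$0\le\alpha\le\beta\le1$ (take $\alpha=\beta=0$ if $I$ is empty). In each
state,
\[
\Pr\bigl(S\ge(n+1)t\bigr)\longrightarrow\Pr(Q\ge t)\qquad(0\le t\le1).
\]
For $0<t<1$ this is Theorem~\ref{thm:limit} with $k_n=\lceil(n+1)t\rceil$,
which is at most $n$ for large $n$. For $t=0$ and $t=1$ the two sides are
equal. Subtracting the case $t=\beta$ from the case $t=\alpha$ gives, in each
state,
\[
\Pr\Bigl(\alpha\le\frac{S}{n+1}<\beta\Bigr)\longrightarrow\Pr(Q\in I).
\]
Let $\psi_n$ accept exactly on this event if $I=D$, and reject exactly on this
event otherwise. By \eqref{eq:oracle}, $R(\psi_n)\to R_\infty^*$. Since
$R_\infty^*\le R_n^*\le R(\psi_n)$, the proof is complete.
\end{proof}

The assumption $p_B<p_G$ of \cite{lihai} was not needed. Putting
$a=\mathbf 1_{[\tau,1)}$ in the integral in \eqref{eq:lower} also shows that the
limiting loss at every threshold fraction $\tau$ is at least $R_\infty^*>0$.

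\section{Rates and scope}
\label{sm:rate}

\begin{proposition}[Distance from the floors]
\label{prop:rate}
For $p,\rho,\tau\in(0,1)$ there is a constant $C=C(p,\rho,\tau)$ such that
\[
|A_{n,k}-H(\tau)|\le C\left(\Bigl|\frac{k}{n+1}-\tau\Bigr|+\frac1n\right)
\qquad(1\le k\le n).
\]
For fixed parameters, the majority errors are therefore within $O(1/n)$ of
their limits, and $0\le R_n^*-R_\infty^*=O(1/n)$.
\end{proposition}

\begin{proof}
Put $m=k/(n+1)$. Lemma~\ref{lem:rank} gives $\E T=m$ and $\E T^2\le m(m+1/n)$,
so $\E(T-\tau)^2\le(m-\tau)^2+1/n$. Taylor's theorem near $\tau$ and
boundedness of $H$ elsewhere give a constant $M$ with
\[
|H(t)-H(\tau)-H'(\tau)(t-\tau)|\le M(t-\tau)^2\qquad(0<t<1).
\]
Substituting $t=T$ and taking expectations yields
\[
|A_{n,k}-H(\tau)|\le|H'(\tau)|\,|m-\tau|+M\bigl((m-\tau)^2+1/n\bigr).
\]
As $|m-\tau|<1$, the constant $C=|H'(\tau)|+M$ works. Majority and the rules
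$\psi_n$ use thresholds of the form $\lceil(n+1)\tau\rceil$, for which
$|m-\tau|\le1/n$. An endpoint of $I$ equal to $0$ or $1$ contributes no error.
\end{proof}

\begin{remark}[The threshold limit contains Bernoulli's law]
\label{rem:lln}
Let $0<x<\tau<1$ and $k_n/n\to\tau$, and choose $p\in(x,\tau)$. The independent
events $T\le x$ and $Q\ge x$ together force acceptance, and
$\Pr(T\le x)=\Pr(\mathrm{Bin}(n,x)\ge k)$. Theorem~\ref{thm:limit} therefore
gives
\[
\limsup_{n\to\infty}\Pr\bigl(\mathrm{Bin}(n,x)\ge k_n\bigr)\le H(\tau)/H(x)
\]
for every $\rho\in(0,1)$. By \eqref{eq:H}, the right side tends to $0$ as
$\rho\downarrow0$. Exchanging successes and failures gives the other tail. Any
proof of Theorem~\ref{thm:limit} must thus quote or reproduce the work of
Bernoulli's weak law. Here Lemma~\ref{lem:rank} does that work.
\end{remark}

\section{Extended related work}
\label{sm:related}

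\paragraph{Correlation floors.}
The distribution \eqref{eq:H} and its role as a large-pool limit are due to
Vasicek \cite{vasicek}. The three statements of \S\ref{sm:floor} are those of Li
and Hai \cite{lihai}. Turkmen, Buyukates and Bastopcu
\cite[Theorem~4.4]{turkmen} obtained the floor for the optimal rule in the
symmetric Gaussian model, where that rule is majority. Aksu
\cite[Theorem~7.2]{aksu} and Liu \cite{liu} treat majority limits for general
latent laws, and Liu gives rates under a margin condition.

\paragraph{Ideas shared with Li and Hai.}
The equivalence of $S\ge k$ and $Q\ge T$ is the classical link between binomial
tails and order statistics. On the Gaussian scale it is Lemma~S2 of
\cite{lihai}. Their Remark~S11 observes that the log likelihood ratio is
quadratic and uses this to interpret unanimous votes. The present note uses the
same observation to replace their martingale argument.

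\paragraph{Rates for binomial mixtures.}
The closest earlier method for Theorem~\ref{thm:limit} and
Proposition~\ref{prop:rate} is the use of beta kernels in the Hausdorff moment
problem; $T$ has a beta distribution. Mnatsakanov \cite{mnatsakanov} obtains a
uniform $O(1/n)$ rate when the mixing density has a bounded derivative, and
Dolera and Favaro \cite{dolera} weaken that hypothesis. Both hypotheses force a
bounded density, whereas \eqref{eq:g} is unbounded for $\rho>\frac12$. A bound
anchored at the single point $\tau$ covers all correlations, with a constant
that depends on $\tau$. Corrections of order $1/n$ are also familiar in credit
risk as granularity adjustments \cite{gordy}.

\paragraph{Classical ingredients.}
Comparing uniform draws with one further uniform draw goes back to Bayes's
table \cite{bayes}, and the moments in Lemma~\ref{lem:rank} are standard.
Controlling an average through its values on $1$, $t$ and $t^2$ is the idea of
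Bernstein \cite{bernstein} and Korovkin \cite{korovkin}.
Inequality~\eqref{eq:lower} is the pointwise comparison of Neyman and Pearson
\cite{np}. The contribution here is their arrangement into one short proof of
all three statements.

\end{document}
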